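# Uniformly Small Perturbations Obstruct Accelerated Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly log-concave target on $\mathbb R^d$ with condition number $\kappa$ can be sampled from a warm start with $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries. Yuan, Guo and Chen extend this rate under a Poincaré inequality, with a penalty that grows with the negative curvature of the potential. We prove that a polynomial penalty is unavoidable even for vanishingly small perturbations of strongly log-concave targets.

For $1/d\le\delta\le1$ and $\kappa=d^3/\delta$, we construct $\kappa$-smooth potentials within uniform distance $\delta$ of $1$-strongly convex, $\kappa$-smooth ones. Every randomized algorithm needs $\widetilde\Omega((\delta\kappa)^{2/3})$ expected queries to sample them to constant accuracy from a warm start, even with exact derivatives of all orders. For fixed $\delta$, the cost thus rises from $\widetilde O(\kappa^{7/12})$ to $\widetilde\Omega(\kappa^{2/3})$. A polynomial gap remains when $\delta=\kappa^{-a}$ with $a<1/7$. On our family of targets, the unaccelerated proximal sampler matches the lower bound up to logarithms, using function values alone.

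## 1 Introduction

This paper concerns the number of queries needed to draw from $\pi\propto e^{-V}$ on $\mathbb R^d$ when $V$ is uniformly close to a strongly convex function. Such potentials are the standard first example beyond log-concavity. Adding a bounded function to $V$ changes the Poincaré and log-Sobolev constants by a bounded factor (Holley and Stroock, 1987). The guarantees for the proximal sampler therefore carry over, with the same linear dependence on the condition number $\kappa$ (Lee et al., 2021; Chen et al., 2022).

Accelerated guarantees are less stable. Under strong log-concavity, reflected proximal dynamics (Yuan et al., 2026) and the proximal bouncy particle sampler (Chen et al., 2026) use $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start. For targets with Poincaré gap $m$ and $-KI\preceq\nabla^2V\preceq\beta I$, Yuan et al. (2026, Thm. 6) obtain

$$\widetilde O\big(\sqrt{\beta/m}\,\sqrt{1+K/m}\;d^{1/4}\big).\tag{1}$$

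A perturbation of tiny amplitude can have $K\asymp\beta$, and then (1) is linear in $\beta/m$.

The evidence that the curvature penalty is necessary is the $\Omega(\beta/m)$ lower bound of Zhou and Suzuki (2026b). Their targets hide mass in wells of depth $\Theta(\log(\beta/m))$, and the ratio $\beta/m$ is large because these wells make $m$ small. This leaves open whether any penalty is needed when the density barely changes. One might hope to remove a small perturbation by averaging or smoothing, and so recover the log-concave rate.

We show that no algorithm can do so. Our **contributions** are the following.

- We build smooth perturbations of amplitude $\delta$ that make the exact derivatives of a potential no more informative than noisy function values (Sec. 3).
- We prove that warm-start sampling of the resulting targets needs $\widetilde\Omega((\delta\kappa)^{2/3})$ queries in dimension $(\delta\kappa)^{1/3}$. This separates strongly log-concave targets polynomially from their uniform neighborhoods (Sec. 4).
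- We show that the bound is tight for our family, and is attained by the proximal sampler without reflection, momentum or gradients (Sec. 5).

App. A compares these results with earlier work.

## 2 Preliminaries

**Notations.** We write $\ell=\log d$, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb B(x,\rho)$ for an open ball. The constants $c,C>0$ are universal, and $d$ exceeds a universal threshold. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $\delta$. Tildes hide polylogarithmic factors. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Assumption 1** (Bounded perturbation). *The potential $V$ is $C^\infty$, and there is a $C^\infty$ function $V_0$ with*
$$I\preceq\nabla^2V_0\preceq\kappa I,\qquad -\kappa I\preceq\nabla^2V\preceq\kappa I,\qquad \sup|V-V_0|\le\delta .$$

Such a target is within total variation $2\delta$ of $\pi_0\propto e^{-V_0}$. It falls under (1) with $m=e^{-2\delta}$ and $K=\beta=\kappa$.

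**Query conventions.** A *warm sampler* is a measurable randomized algorithm that receives one draw $X_0$ from an unknown law $\nu\le2\pi$. It makes adaptive queries $x\mapsto(V(x),\nabla V(x))$, with unrestricted computation. For every admissible pair $(V,\nu)$, its output law must be within total variation $1/10$ of $\pi$. Let $Q(d,\kappa,\delta)$ be the infimum of the worst-case expected query count over warm samplers for Assumption 1. Since $\chi^2(\nu\Vert\pi)\le1$, Yuan et al. (2026, Thm. 2) give

$$Q(d,\kappa,0)=\widetilde O(\sqrt\kappa\,d^{1/4}).\tag{2}$$

## 3 The Perturbed Targets

### 3.1 The Construction

Fix $1/d\le\delta\le1$ and set
$$N=\lceil d/\ell^9\rceil,\quad s=\sqrt{N/2},\quad G=2s\sqrt d,\quad M=d\ell^2,$$
$$\sigma=\frac{\delta}{4\ell},\quad \gamma=\frac1{\sqrt{6M}},\quad \omega=\gamma\sigma,\quad \rho=\frac{\omega}{s\ell^2}.$$
Thus $\omega^2=\delta^2/(96d\ell^4)$ and $\rho^2=\delta^2/(48Nd\ell^8)$.

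**The convex potential.** Given $A=(a_1,\dots,a_N)\in(\mathbb R^d)^N$, let $z_i(x)=s\,a_i\cdot x$ for $i\ge1$ and $z_0(x)=2G(\sqrt{1+|x|^2}-d)$. Define
$$F(x)=\omega\log\sum_{i=0}^Ne^{z_i(x)/\omega},\qquad V_0(x)=\tfrac12|x|^2+F(x).$$
The term $z_0$ does not depend on $A$, and it dominates far from the origin.

**The perturbation.** Let $\mathcal P$ be a homogeneous Poisson process on $\mathbb R^d$ with a mean of $M$ points per ball of radius $\rho$. We call its points *centers*. Each center $p$ carries an independent mark $\xi_p\sim\mathcal N(0,1)$, and $\hat\xi_p$ denotes this mark clipped to $[-\ell,\ell]$. Put
$$\chi_p(x)=\chi\big(d(1-|x-p|^2/\rho^2)\big),\qquad \phi_p=\frac{\chi_p}{\sum_{q\in\mathcal P}\chi_q},\qquad \widetilde F=\sum_{p\in\mathcal P}\big(F(p)+\sigma\hat\xi_p\big)\phi_p,$$
$$V(x)=\tfrac12|x|^2+z_0(x)+\chi(3d+1-|x|)\,\big(\widetilde F(x)-z_0(x)\big).\tag{3}$$

**Lemma 1** (Partition of unity). *With probability $1-o(1)$, for all $|x|\le4d$ and all unit vectors $v$,*
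$$\sum_p\chi_p(x)>0,\qquad\sum_p|\partial_v\phi_p(x)|\le C\sqrt d/\rho,\qquad\sum_p|\partial_v^2\phi_p(x)|\le Cd/\rho^2 .$$

An *instance* is a triple $(A,\mathcal P,\xi)$. It is *valid* if the conclusion of Lem. 1 holds and $\max_i|a_i|\le2\sqrt d$.

**Proposition 1** (Admissibility). *For a valid instance, $V$ and $V_0$ satisfy Assumption 1 with $\kappa=d^3/\delta$. Moreover, $\sup|V-V_0|\le\delta/2$, and $F$ is convex and $d$-Lipschitz.*

Both statements are proved in App. B.

### 3.2 Why Interpolate a Soft Maximum?

All derivatives of $V$ at $x$ are determined by the centers in $\mathbb B(x,\rho)$ and their noisy values. There are about $M$ such values. They differ by about $s\rho$ and carry noise of size $\sigma$. Since $M(s\rho/\sigma)^2\le1$, one query should reveal only polylogarithmically many bits about $A$. The curvature spent on this concealment is of order $d\delta/\rho^2\le d^3/\delta$.

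The target is centered near $\theta=-s\bar a$, where $\bar a=N^{-1}\sum_ia_i$. Although $\theta$ has only $d$ coordinates, a sharp maximum gives no direct access to an average. An algorithm must instead learn the vectors $a_i$ individually, and they have $Nd$ coordinates. The next section makes this intuition rigorous.

## 4 The Query Lower Bound

### 4.1 The Planted Warm Start

Under the law $\mathbb P$, let $(A,X_0)$ have density proportional to $e^{-|A|^2/2-V_0(x)}$. The marked process and the sampler's random seed are drawn independently of this pair and of each other. Given the instance, $X_0\sim\pi_0$. Define the typical set
$$\mathcal T_A=\big\{x:\ \big||x|^2-2d\big|\le d/\ell,\ \ |\theta\cdot x-d|\le d/\ell\big\}.$$

**Lemma 2** (Typical samples). *The law $\mathbb P$ is well defined, and $\mathbb E|A|^4\le d^C$. Let $y\in\mathbb R^d$ be any function of the instance. With probability at least $1-e^{-cd/\ell^2}$, we have $\max_i|a_i|\le2\sqrt d$, $X_0\in\mathcal T_A$, and*
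$$\#\{j:|X_{0,j}-y_j|\le1/20\}\le d/20 .$$

The proof is in App. B. Put $r=d-1$ and $n=Nr$. Let $B_i\in X_0^\perp\cong\mathbb R^r$ be the component of $a_i$ orthogonal to $X_0$, and let $B=(B_1,\dots,B_N)$. The value $V_0(X_0)$ depends only on $X_0$ and $(a_i\cdot X_0)_i$. Given these, $B$ is therefore a standard Gaussian vector in $\mathbb R^n$.

With the same quantities fixed, we regard $z_i(x)$ and $h_x:=F(x)/\omega$ as functions of a candidate value $b$ of $B$. For $i\ge1$, $z_i(x)$ is affine in $b_i$ and does not involve the other blocks.

### 4.2 An Enlarged Experiment

Let $T=\lfloor n/\ell^7\rfloor$ and $k=\lceil\ell^5\rceil$. The following experiment records more than the sampler sees.

> **Experiment 1.** Record the seed, $X_0$ and $(a_i\cdot X_0)_i$. For $t=1,\dots,T$:
>
> 1. Let $x_t$ be the next query. Use $x_t=0$ instead if the sampler has stopped, or if the query has norm above $4d$, where its answer is already known.
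> 2. Record the set $\mathcal C_t$ of centers in $\mathbb B(x_t,\rho)\setminus\bigcup_{t'<t}\mathbb B(x_{t'},\rho)$. If there are more than $6M$, discard them and set $\mathcal C_t=\emptyset$.
> 3. Put $c_{x_t}=1$, and $c_p=\gamma^2$ for $p\in\mathcal C_t$. For each $x\in\{x_t\}\cup\mathcal C_t$ and $0\le i\le N$, run an independent Poisson clock of rate $c_xe^{z_i(x)/\omega}$. Record the labels $(x,i)$ of the first $k$ rings and the time $\tau_t$ of the $k$-th.
> 4. Record $Y_p=\gamma h_p+\xi_p$ for $p\in\mathcal C_t$. Answer the query by (3), using the recorded centers and the values $\sigma Y_p$. Answer $0$ if the formula is undefined.

Let $\Pi$ be the complete record. Given $A$ and the past, the new centers in step 2 form a marked Poisson process on the unexplored part of the ball. Their positions thus carry no information about $A$.

With probability $1-o(1)$, nothing is discarded and every recorded center has $|\xi_p|\le\ell$. On that event, for a valid instance, the experiment reproduces the first $T$ true oracle answers. This remains so if the oracle returns all derivatives of $V$.

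Let $\Lambda_t(b)=\sum_{x\in\{x_t\}\cup\mathcal C_t}c_xe^{h_x(b)}$ be the total clock rate. The likelihood of step 3 is proportional to $e^{-\tau_t\Lambda_t(b)}$ times the product of the rates of the $k$ recorded labels. Hence the posterior of $B$ given $\Pi$ is proportional to $e^{-\Phi}$, where
$$\Phi(b)=\tfrac12|b|^2+\Psi(b)+\Xi(b),\tag{4}$$
$$\Psi(b)=\tfrac12\sum_t\sum_{p\in\mathcal C_t}(Y_p-\gamma h_p(b))^2,\qquad\Xi(b)=\sum_t\tau_t\Lambda_t(b)+\text{an affine function}.$$

### 4.3 Why Add Clocks?

If the blocks were independent under the posterior, their variances would add. Little information about $B$ would then mean little information about $\sum_iB_i$. However, the term $\Psi$ couples the blocks whenever several $z_i$ are nearly tied, and an algorithm can seek out such ties.

The clocks contribute $\Xi$, a sum of convex functions of single blocks. They reveal only polylogarithmic information per query, yet their curvature dominates that of $\Psi$. The posterior consequently satisfies two conditions, for all $b$ and $b'$:
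$$(1-\epsilon)D(b)-\mathcal E(b)I\preceq\nabla^2\Phi(b)\preceq(1+\epsilon)D(b)+\mathcal E(b)I,\tag{H1}$$
$$\langle\nabla\Phi(b)-\nabla\Phi(b'),b-b'\rangle\ge\tfrac12|b-b'|^2-R(b)-R(b').\tag{H2}$$
Here $D(b)\succeq0$ is block diagonal with $N$ blocks of size $r$, and $\mathcal E,R\ge0$ are scalar error functions.

**Proposition 2** (Posterior structure). *With $\epsilon=1/\ell$ and $D=I+\nabla^2\Xi$, the potential (4) satisfies (H1) and (H2) for functions $\mathcal E,R$, depending on $\Pi$, with $\mathbb E\,\mathcal E(B)^2\le e^{-c\ell^2}$ and $\mathbb ER(B)\le3\ell T$. Moreover,*
$$\mathbb E\operatorname{tr}\operatorname{Cov}(B\mid\Pi)\ge n-C\ell^6T .$$

**Proposition 3** (Approximate additivity of variance). *Let $\mu\propto e^{-\Phi}$ be a probability measure on $(\mathbb R^r)^N$, with $\Phi$ smooth. Assume (H1) and (H2) with $0<\epsilon\le1/10$. Assume also that $|b|,|\nabla\Phi|,\mathcal E\in L^2(\mu)$ and $R\in L^1(\mu)$. Then, for every unit $v\in\mathbb R^r$,*
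$$\operatorname{tr}\operatorname{Cov}_\mu\Big((I-vv^{\mathrm T})\sum_ib_i\Big)\ge(1-7\epsilon)\operatorname{tr}\operatorname{Cov}_\mu(b)-4\mathbb E_\mu R-\epsilon n-\frac N\epsilon-\frac{2n}{\epsilon^6}\|\mathcal E\|_{L^2(\mu)} .$$

These are proved in Apps. C and D. The posterior (4) meets the integrability conditions almost surely: it has Gaussian tails, $\nabla\Phi$ grows at most exponentially, and Prop. 2 controls $\mathcal E$ and $R$.

### 4.4 Oracle Complexity

**Theorem 1** (Lower bound). *For all sufficiently large $d$, all $1/d\le\delta\le1$ and all $\kappa\ge d^3/\delta$,*
$$Q(d,\kappa,\delta)\ge d^2/\log^{17}d .$$
*The bound holds already for the valid instances, and even if each query returns all derivatives of $V$.*

*Proof.* Suppose a warm sampler uses at most $T/20$ expected queries. Since $T/20\ge d^2/\ell^{17}$, it suffices to reach a contradiction.

*Step 1: the sampler cannot align with the hidden sum.* Let $S=\sum_iB_i$, so that $\mathbb E|S|^2=n$. For any $\Pi$-measurable unit vector $v\in X_0^\perp$, Props. 2 and 3 give
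$$\begin{aligned}\mathbb E(S\cdot v)^2&\le n-\mathbb E\operatorname{tr}\operatorname{Cov}\big((I-vv^{\mathrm T})S\mid\Pi\big)\\&\le8n/\ell+C\ell^6T+N\ell+o(1)\le Cn/\ell .\end{aligned}$$
Let $\widehat X$ be the sampler's output in Experiment 1, or $0$ if it has not stopped. Take $v$ along the projection of $\widehat X$ onto $X_0^\perp$, or arbitrarily if that projection vanishes. As $s^2/N^2=1/(2N)$, Markov's inequality shows that, with $\mathbb P$-probability $1-o(1)$,
$$(s/N)\,|S\cdot\widehat X|\le\ell^{-1/4}\sqrt d\,|\widehat X| .\tag{5}$$

*Step 2: the output stays near the input.* Under a second law $\mathbb P'$, draw the instance from $\mathbb P$ conditioned on validity. Then draw $X_0\sim\pi$, and let $X$ be the true output. Prop. 1 gives $\pi\le e\,\pi_0$, so $\mathbb P'\le3\mathbb P$. Events of $\mathbb P$-probability $o(1)$ therefore have $\mathbb P'$-probability $o(1)$.

By Markov's inequality, $X=\widehat X$ except with probability $1/20+o(1)$. Given the instance, the laws of $X$ and $X_0$ are within total variation $1/10$. By Lem. 2, $X\in\mathcal T_A$ except with probability $1/10+o(1)$.

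Now suppose that $X=\widehat X$, that $X,X_0\in\mathcal T_A$, and that (5) holds. Take the inner product of
$$\theta=\frac{\theta\cdot X_0}{|X_0|^2}X_0-\frac sNS$$
with $X$. This gives $(1+o(1))d=(\tfrac12+o(1))X_0\cdot X+o(d)$, so $X_0\cdot X=(2+o(1))d$. Therefore
$$|X-X_0|^2=o(d)\quad\text{with $\mathbb P'$-probability at least }17/20-o(1).\tag{6}$$

*Step 3: a correct sampler must move.* Let $y_j$ be the median of the $j$-th coordinate under $\pi$, with $y=0$ for invalid instances. The target is the equal mixture of the two admissible warm starts $2\pi\mathbf 1\{x_j>y_j\}$ and $2\pi\mathbf 1\{x_j<y_j\}$. From either one, the output falls on the other side of $y_j$ with probability at least $2/5$. So, in expectation, at least a fraction $2/5$ of the coordinates cross their medians.

A crossing requires $|X_{0,j}-y_j|\le1/20$ or $|X_j-X_{0,j}|>1/20$. By Lem. 2 and (6), the expected fraction of crossings is at most $1/20+3/20+o(1)<2/5$. This is a contradiction. ∎

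**Corollary 1** (Separation). *Let $\kappa$ be large, $\kappa^{-1/7}\le\delta\le1$, and $d=\lfloor(\delta\kappa)^{1/3}\rfloor$. Then*
$$Q(d,\kappa,\delta)=\widetilde\Omega\big((\delta\kappa)^{2/3}\big),\qquad Q(d,\kappa,0)=\widetilde O\big(\delta^{1/12}\kappa^{7/12}\big).$$

*Proof.* We have $\delta\ge1/d$ and $\kappa\ge d^3/\delta$. Apply Thm. 1 and (2). ∎

The ratio of the two bounds is $(\delta^7\kappa)^{1/12}$, up to logarithms. For example, a perturbation of amplitude $\kappa^{-1/8}$ moves the target by $o(1)$ in total variation and still makes sampling polynomially harder. Appending independent Gaussian coordinates extends the lower bound to all larger dimensions.

Thm. 1 also limits improvements of (1). Suppose a bound $\widetilde O(\sqrt{\beta/m}\,(1+K/m)^ad^b)$ holds merely for perturbations of some fixed amplitude $\delta>0$. Taking $\kappa\asymp d^3$ forces
$$6a+2b\ge1 .$$
Keeping $d^{1/4}$ requires $a\ge1/12$, and subpolynomial dimension dependence requires $a\ge1/6$.

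## 5 A Matching Sampler for the Hard Targets

The proximal sampler with step size $\eta$ alternates two draws: $Y\sim\mathcal N(X,\eta I)$, and $X\sim q_Y$, where $q_y(x)\propto e^{-V(x)-|x-y|^2/(2\eta)}$. The second is the restricted Gaussian oracle (RGO).

**Theorem 2** (Upper bound). *Consider the potentials $V=\frac12|x|^2+U$ with $\sup|U-F|\le1$ for some convex $d$-Lipschitz function $F$. The proximal sampler with $\eta=(d\ell)^{-2}$ yields a warm sampler for this class that uses $O(d^2\ell^4)$ values of $V$.*

The proof, in App. E, is a standard rejection argument. By Prop. 1, this class contains all valid instances, so its query complexity is $\widetilde\Theta(d^2)=\widetilde\Theta(1/\eta)$.

At this step size an approximate RGO draw costs only $O(\ell^2)$ queries. Any accelerated branch that reduces the iteration count to $\widetilde O(\eta^{-1/2})$, as in the framework of Yuan et al. (2026), must therefore spend $\widetilde\Omega(\eta^{-1/2})$ queries per iteration on these targets.

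## 6 Conclusion

Uniform closeness to a strongly convex potential preserves the diffusive sampling rate but not the accelerated one. Some polynomial dependence on negative curvature must remain in (1), even when the perturbation is far below the requested accuracy.

Our bound is tight for the family constructed here, but we have not determined the complexity of the whole class. For fixed $\delta$ and dimension polynomial in $\kappa$, the worst-case exponent of $\kappa$ lies between $2/3$ and $1$. We also do not know the smallest amplitude that obstructs acceleration. Finally, the proof treats a single warm draw, as in the upper bounds it is compared with, and does not cover a large batch of draws.

## A Related Work and Detailed Comparison

**Query bounds for sampling.** To our knowledge, the previous lower bounds under Assumption 1 with $\delta\le1$ were those inherited from strongly log-concave targets. In dimension polynomial in $\kappa$, none exceeds $\kappa^{1/2+o(1)}$. The table lists the closest results at constant accuracy.

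| Paper | Targets | Queries |
|---|---|---|
| Yuan et al. (2026); Chen et al. (2026) | strongly log-concave | $\widetilde O(\sqrt\kappa\,d^{1/4})$ |
| Guo et al. (2026) | Poincaré, including Assumption 1 | $\kappa\,(d\kappa)^{o(1)}$ |
| Zhou and Suzuki (2026a) | Gaussian, no warm draw | $\Omega(\min\{d,\sqrt\kappa\log(1+d/\sqrt\kappa)\})$ |
| Zou and Wang (2026) | strongly log-concave, $\kappa=2$ | $\exp((\log d)^{1/2+o(1)})$ |
| Zhou and Suzuki (2026b) | log-Sobolev, wells of unbounded depth | $\Omega(\beta/m)$ |
| This paper | Assumption 1 | $\widetilde\Omega((\delta\kappa)^{2/3})$ |

**Fragility of acceleration.** Devolder et al. (2014) show that accelerated optimization must accumulate the errors of an inexact oracle. Chatterji et al. (2022) prove sampling lower bounds with freshly randomized gradient noise. Our oracle is exact and comes from one fixed smooth function, so nearby answers must be mutually consistent. Criscitiello and Boumal (2021) use bump functions to pass from noisy to exact oracles in geodesically convex optimization. Bou-Rabee (2026) rules out acceleration for particular kinetic discretizations.

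**Value oracles.** Maxima of linear forms are classical hard functions (Nemirovski and Yudin, 1983). Kerger (2026) proves a nearly quadratic bound for derivative-free optimization by maintaining a product of uncertainty sets for rows whose aggregate determines the minimizer. This is the closest precedent for the mechanism of Sec. 3.2. Vempala (2026) proves nearly quadratic bounds for optimization and sampling with membership queries. Neither model supplies gradients.

**Techniques.** The interpolant is of Shepard (1968) type. Gaussian tilting, and the strategy of trapping the output near the warm draw, appear in Zhou and Suzuki (2026b) and Zou and Wang (2026). Prop. 3 is a robust version of a comparison suggested by the covariance representation of Helffer and Sjöstrand (1994). Thm. 2 follows the approach to Lipschitz potentials of Gopi et al. (2022).

## B Proofs for the Perturbed Targets

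**Proof of Lem. 1.** Rescale so that $\rho=1$. The original $\rho$ is at least $d^{-3}$, so the rescaled ball has a $1/d$-net of size at most $e^{6d\ell}$. Fix a net point $y$.

The numbers of centers in $\mathbb B(y,1-2/d)$ and $\mathbb B(y,1+1/d)$ are Poisson, with means at least $M/10$ and at most $eM$ respectively. Except with probability $e^{-cM}$, the first is at least $M/20$ and the second is at most $6M$.

Let $W$ be uniform in $\mathbb B(0,1+1/d)$, and let $v$ be a unit vector. The even moments of $v\cdot W$ are at most those of $\mathcal N(0,2/d)$, so
$$\mathbb E\,e^{d(v\cdot W)^2/8}\le\sqrt2 .\tag{7}$$
The exponential formula for Poisson processes and Markov's inequality give
$$\sum_{p\in \mathbb B(y,1+1/d)}(v\cdot(p-y))^2\le32M/d$$
except with probability $e^{-2M}$. Since $M=d\ell^2$, we may take a union bound over $y$ and over a $1/4$-net of the sphere of size at most $9^d$. The last estimate then holds for all unit $v$, with $64$ in place of $32$.

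For an arbitrary $x$, use the nearest net point. We obtain $\sum_p\chi_p(x)\ge M/20$. Also, $\mathbb B(x,1)$ contains at most $6M$ centers, and they satisfy $\sum_p(v\cdot(p-x))^2\le CM/d$. For these centers,
$$|\partial_v\chi_p|\le Cd\,|v\cdot(p-x)|,\qquad|\partial_v^2\chi_p|\le Cd^2(v\cdot(p-x))^2+Cd,$$
and the derivatives vanish for all other centers. Hence $\sum_p|\partial_v\chi_p|\le CM\sqrt d$, by Cauchy–Schwarz, and $\sum_p|\partial_v^2\chi_p|\le CMd$. The quotient rule completes the proof. ∎

**Proof of Prop. 1.** Every $z_i$ is convex, with $|\nabla z_i|\le2G$ and $\|\nabla^2z_i\|\le2G$. So $F$ is convex, its Lipschitz constant is at most $2G=\sqrt{8Nd}\le d$, and
$$\|\nabla^2F\|\le2G+4G^2/\omega=o(d^3/\delta).$$

If $|p-x|<\rho$, then $|F(p)+\sigma\hat\xi_p-F(x)|\le2G\rho+\delta/4\le\delta/2$. Since $\sum_p\phi_p=1$, we may subtract the number $F(x)$ from every coefficient before differentiating $\widetilde F$ at $x$. For $|x|\le4d$, Lem. 1 then gives
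$$|\widetilde F-F|\le\delta/2,\qquad|\nabla\widetilde F|\le C\delta\sqrt d/\rho,\qquad\|\nabla^2\widetilde F\|\le C\delta d/\rho^2\le Cd^3/(\delta\ell).$$

For $|x|\ge3d$ we have $z_0\ge G|x|\ge z_i$ for all $i\ge1$. Thus $0\le F-z_0\le\omega\log(N+1)\le\delta/2$ there. The difference $V-V_0$ is a convex combination of $\widetilde F-F$ and $z_0-F$, and the latter appears only when $|x|\ge3d$. So $|V-V_0|\le\delta/2$.

The cutoff in (3) has bounded first and second derivatives. Therefore
$$\|\nabla^2V\|\le C\big(1+G+\delta\sqrt d/\rho+\delta d/\rho^2\big)\le d^3/\delta .\qquad∎$$

**Proof of Lem. 2.** Define $\mathbb Q$ like $\mathbb P$, with $F(x)$ replaced by $-\theta\cdot x$. Since $N|\bar a|^2=2|\theta|^2$, its density in $(A,x)$ is proportional to
$$\exp\Big(-\tfrac12|\theta|^2-\tfrac12|x-\theta|^2-\tfrac12\sum_i|a_i-\bar a|^2\Big).$$
Under $\mathbb Q$, the variables $\theta$, $X_0-\theta$ and $(a_i-\bar a)_i$ are independent, and the first two are standard Gaussian.

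Put $\mathcal D=F(X_0)+\theta\cdot X_0$. Since $F\ge\max_iz_i\ge s\bar a\cdot x$, we have $\mathcal D\ge0$. Thus $\mathbb P$ is well defined, with $d\mathbb P/d\mathbb Q=e^{-\mathcal D}/\mathbb E_{\mathbb Q}e^{-\mathcal D}$.

With $\mathbb Q$-probability at least $1/2$, both $|X_0|$ and $|\theta|$ are at most $2\sqrt d$. Given these two vectors, $((a_i-\bar a)\cdot X_0)_i$ has the law of $(|X_0|(g_i-\bar g))_i$, where the $g_i$ are independent standard Gaussians. All $|g_i|$ are at most $1/d$ with probability at least $(2d)^{-N}$. On this event, $z_i(X_0)+\theta\cdot X_0\le4s/\sqrt d\le1$ for $i\ge1$, and $z_0(X_0)+\theta\cdot X_0\le0$. Hence $\mathcal D\le2$, and
$$d\mathbb P/d\mathbb Q\le2e^2(2d)^N\le e^{3d/\ell^8}.\tag{8}$$

It now suffices to check the three events under $\mathbb Q$.

- Each $a_i$ is $\mathcal N(0,(1+1/N)I)$, so the norm bound fails with probability at most $e^{-cd}$.
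- Bernstein's inequality gives $\mathbb Q(X_0\notin\mathcal T_A)\le e^{-cd/\ell^2}$.
- Given the instance, the events $|X_{0,j}-y_j|\le1/20$ are independent, each of probability below $1/25$. By Hoeffding's inequality, more than $d/20$ of them occur with probability at most $e^{-cd}$.

All three bounds survive multiplication by (8). The moment bound follows from (8) and the tail estimate $\mathbb Q(|A|>u)\le e^{-cu^2}$ for $u\ge Cd$. ∎

## C Proofs for the Posterior

This appendix proves Prop. 2. We isolate a good event, derive (H1) and (H2) from it, and then bound the information in the record.

Let $u_x$ be $s/\omega$ times the projection of $x$ onto $X_0^\perp$. For $i\ge1$, $z_i(x)/\omega$ equals $b_i\cdot u_x$ plus a known constant. For $p\in\mathcal C_t$, we have $|u_p-u_{x_t}|\le\ell^{-2}$ and $|u_p|\le d^C$.

Write $w_{x,i}=e^{z_i(x)/\omega-h_x}$ for the soft-maximum weights. Differentiating in $b$ gives
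$$H_x:=e^{-h_x}\nabla^2e^{h_x}=\nabla^2h_x+\nabla h_x\nabla h_x^{\mathrm T}=\bigoplus_{i=1}^Nw_{x,i}\,u_xu_x^{\mathrm T},$$
and $\nabla^2h_x\succeq0$. Put
$$\mathsf H=\sum_t\Big(H_{x_t}+\gamma^2\sum_{p\in\mathcal C_t}H_p\Big).$$
An unqualified sum over $p$ runs over all recorded centers.

### C.1 The Good Event

**Lemma 3.** *Except with probability $e^{-c\ell^2}$, the following hold at $b=B$ for all $t\le T$ and $0\le i\le N$:*

- *(G1) $|z_i(p)-z_i(x_t)|\le\omega$ for all $p\in\mathcal C_t$;*
- *(G2) $k/2\le\tau_t\Lambda_t\le2k$;*
- *(G3) $\big|\gamma\sum_{p\in\mathcal C_t}\xi_pw_{p,i}\big|\le\ell\,w_{x_t,i}$;*
- *(G4) $\pm\gamma\sum_p\xi_p\nabla^2h_p\preceq8\ell^3\mathsf H+\ell^{-1}I$.*

*Proof.* All union bounds below involve $d^{O(1)}$ events. By Lem. 2, we may assume $\max_i|a_i|\le2\sqrt d$.

*(G1).* Condition on $A$ and the past, which fixes $x_t$. By (7), a uniform point $p\in \mathbb B(x_t,\rho)$ satisfies $|\nabla z_i(x_t)\cdot(p-x_t)|\le2G\rho\ell/\sqrt d$ except with probability $\sqrt2e^{-\ell^2/8}$. For such a point,
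$$|z_i(p)-z_i(x_t)|\le4s\rho\ell+G\rho^2\le\omega .$$
The new centers form a Poisson process on a subset of this ball. The expected number of exceptions is therefore at most $\sqrt2Me^{-\ell^2/8}$.

*(G2).* The variable $\tau_t\Lambda_t$ has the $\mathrm{Gamma}(k,1)$ law, so (G2) fails with probability at most $e^{-ck}$.

We record two consequences. First, (G1) gives $|h_p-h_{x_t}|\le1$ and $w_{p,i}\le e^2w_{x_t,i}$. Second, $\gamma^2|\mathcal C_t|\le1$, so (G1) gives $e^{h_{x_t}}\le\Lambda_t\le(1+e)e^{h_{x_t}}$. Together with (G2), this yields
$$k/21\le\tau_te^{h_x}\le6k\qquad\text{for }x\in\{x_t\}\cup\mathcal C_t.\tag{9}$$

*(G3).* Condition also on the positions in $\mathcal C_t$. When these satisfy (G1), the sum is a centered Gaussian of variance at most $e^4w_{x_t,i}^2$. A Gaussian tail bound applies.

*(G4).* The vectors $u_{x_t}$ may be long, so we give them their own coordinates. Consider the space of pairs $(\zeta,y)\in(\mathbb R^r)^N\times\mathbb R^{T\times N}$. For $p\in\mathcal C_t$, define a linear map $J_p$ into $\mathbb R^N$ by
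$$J_p(\zeta,y)_i=\zeta_i\cdot(u_p-u_{x_t})+y_{t,i}/\sqrt{w_{x_t,i}} .$$
Let $w_p=(w_{p,i})_{i\ge1}$. Set $\Gamma_p=J_p^{\mathrm T}(\operatorname{diag}w_p-w_pw_p^{\mathrm T})J_p$ if $p$ satisfies (G1), and $\Gamma_p=0$ otherwise. Then $0\preceq\Gamma_p\preceq2e^2I\preceq16I$. Moreover, $\Gamma_p$ is determined before $\xi_p$ is drawn.

For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$, Tropp (2012, Cor. 3.3) states that
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).$$
Apply this successively to the at most $6MT$ marks, using $\mathbb Ee^{\xi\Gamma}=e^{\Gamma^2/2}$. For $\lambda=\pm\ell^3$ we obtain
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\gamma\sum_p\xi_p\Gamma_p-\frac{\lambda^2\gamma^2}2\sum_p\Gamma_p^2\Big)\le n+TN .$$
By Markov's inequality, except with probability $2(n+TN)e^{-\ell^2}$,
$$\pm\gamma\sum_p\xi_p\Gamma_p\preceq8\ell^3\gamma^2\sum_p\Gamma_p+\ell^{-1}I .$$

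Evaluate these quadratic forms at $(\zeta,y)$ with $y_{t,i}=\sqrt{w_{x_t,i}}\;\zeta_i\cdot u_{x_t}$. Then $J_p(\zeta,y)_i=\zeta_i\cdot u_p$. Under (G1), the form of $\Gamma_p$ therefore equals $\zeta^{\mathrm T}\nabla^2h_p\zeta$, which is at most $\zeta^{\mathrm T}H_p\zeta$. Also, $|y|^2=\sum_t\zeta^{\mathrm T}H_{x_t}\zeta$. This proves (G4). ∎

For a general $b$, read $\xi_p$ as $Y_p-\gamma h_p(b)$, and call $b$ *good* if (G1)–(G4) hold. This property depends only on $(b,\Pi)$.

### C.2 The Hessian Comparison

The matrix $D=I+\sum_t\tau_t\sum_xc_xe^{h_x}H_x$ is positive definite and block diagonal. It satisfies
$$\nabla^2\Phi-D=\nabla^2\Psi=\gamma^2\sum_p\nabla h_p\nabla h_p^{\mathrm T}-\gamma\sum_p\xi_p\nabla^2h_p .$$
At a good point, (9) gives $D\succeq I+(k/21)\mathsf H$. By (G4) and $k\ge\ell^5$,
$$\pm\nabla^2\Psi\preceq9\ell^3\mathsf H+\ell^{-1}I\preceq\ell^{-1}D .$$
So (H1) holds with $\mathcal E=0$ at good points and $\mathcal E=\|\nabla^2\Psi\|$ elsewhere.

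Both $\|\nabla^2\Psi(B)\|$ and $|\nabla\Psi(B)|$ are at most $d^C\sum_p(1+|\xi_p|)$, which has fourth moment $d^{O(1)}$. Lem. 3 and Cauchy–Schwarz give $\mathbb E\,\mathcal E(B)^2\le e^{-c\ell^2}$.

### C.3 The Monotonicity Estimate

Define $g(b)\in(\mathbb R^r)^N$ by
$$g_i=\gamma\sum_t\sum_{p\in\mathcal C_t}\xi_pw_{p,i}(u_p-u_{x_t}).$$
Put $R=|g|^2+2\ell T$ at good points and $R=|\nabla\Psi|^2$ elsewhere. At $b=B$, the summands of $g$ are martingale differences, so $\mathbb E|g(B)|^2\le6MT\gamma^2\ell^{-4}\le T$. With the moment bound in C.2, this gives $\mathbb ER(B)\le3\ell T$.

Fix $b,b'$, and write $\zeta=b-b'$ and $\Delta_{t,i}=\zeta_i\cdot u_{x_t}$ for $i\ge1$. If $b$ is good, then (G3) gives
$$|\nabla\Psi(b)\cdot\zeta|\le|g||\zeta|+\ell\sum_{t,i}w_{x_t,i}|\Delta_{t,i}| .$$
Use $\sum_iw_{x_t,i}\le1$, the lower bound in (9), and $\ell\le k/42$. Writing $[a]_+=\max\{a,0\}$, we get
$$|\nabla\Psi(b)\cdot\zeta|\le\tfrac14|\zeta|^2+R(b)+\tfrac12\sum_{t,i}\tau_t\,e^{z_i(x_t;b)/\omega}\,\big[|\Delta_{t,i}|-2\big]_+ .\tag{10}$$
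If $b$ is not good, (10) follows from Young's inequality. The same estimate holds with $b'$ in place of $b$.

For real $a,a'$,
$$(e^a-e^{a'})(a-a')=(e^a+e^{a'})|a-a'|\tanh\frac{|a-a'|}2\ge\tfrac12(e^a+e^{a'})\big[|a-a'|-2\big]_+ .$$
Every term of $\Xi$ is convex. Keeping only the terms with $x=x_t$, we see that $\langle\nabla\Xi(b)-\nabla\Xi(b'),\zeta\rangle$ is at least the sum of the last terms of (10) for $b$ and for $b'$. The Gaussian prior contributes $|\zeta|^2$. Adding these estimates proves (H2).

### C.4 The Information Bound

Let $\mathcal I$ be the mutual information between $B$ and $\Pi$, conditional on the initial record. We bound the contribution of round $t$ by the chain rule.

- *Positions.* These contribute nothing.
- *Labels.* These contribute at most $k\log((6M+1)(N+1))\le C\ell^6$.
- *The time $\tau_t$.* We have $|h_x|\le d^C(1+|A|)$ at all recorded points. Hence $\mathbb E(\log\tau_t)^2\le d^{C}$, and $\log\tau_t$ has differential entropy at most $C\ell$. Given $B$ and the earlier record, it is a translate of the logarithm of a $\mathrm{Gamma}(k,1)$ variable. That density is bounded by $\sqrt k$, so the conditional entropy is at least $-\frac12\log k$. The contribution is at most $C\ell$.
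- *Values.* Compare the $Y_p$ with independent $\mathcal N(\gamma\log(k/\tau_t),1)$ variables. The contribution is at most $\frac{\gamma^2}2\,\mathbb E\sum_{p\in\mathcal C_t}(h_p-\log(k/\tau_t))^2$. By (9), the good event contributes at most $C$. Its complement contributes $o(1)$, by Cauchy–Schwarz and $\mathbb E|A|^4\le d^C$.

Thus $\mathcal I\le C\ell^6T$. A law with mean $a$ has relative entropy at least $|a|^2/2$ from the standard Gaussian. Hence
$$\mathbb E\operatorname{tr}\operatorname{Cov}(B\mid\Pi)=n-\mathbb E\big|\mathbb E[B\mid\Pi]\big|^2\ge n-2\mathcal I .$$
This completes the proof of Prop. 2. ∎

## D Proof of Approximate Additivity of Variance

We construct, for each coordinate, a vector field that certifies most of its variance. We truncate these fields so that the error $\mathcal E$ cannot be amplified. We then assemble them, block by block, into a certificate for the sum.

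In this appendix, expectations and $L^2$ norms $\|\cdot\|_2$ refer to $\mu$. Rotate all blocks alike so that $v$ is the last basis vector. Write $f_{ij}=b_{ij}-\mathbb Eb_{ij}$, $e_{ij}=\nabla f_{ij}$ and $\mathsf v=\sum_{ij}\|f_{ij}\|_2^2$.

Let $L=\Delta-\nabla\Phi\cdot\nabla$. Since $\Phi$ is smooth and $\mu$ is finite, $L$ is essentially self-adjoint on $C_c^\infty$ and its diffusion does not explode (Bakry et al., 2014, Sec. 3.2). Let $P_t$ be its semigroup.

*Step 1: the resolvent captures most of the variance.* Run two copies $\mathbf b_t,\mathbf b'_t$ of the diffusion from independent stationary starts, with the same Brownian motion. By (H2),
$$\tfrac d{dt}|\mathbf b_t-\mathbf b'_t|^2\le-|\mathbf b_t-\mathbf b'_t|^2+2R(\mathbf b_t)+2R(\mathbf b'_t).$$
Since $\mathbf b'_t$ is independent of $\mathbf b_0$, conditioning on $\mathbf b_0$ and applying Jensen's inequality gives
$$\sum_{ij}\|P_tf_{ij}\|_2^2\le\mathbb E|\mathbf b_t-\mathbf b'_t|^2\le2\mathsf ve^{-t}+4\mathbb ER .$$

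Define
$$\psi_{ij}=(\epsilon-L)^{-1}f_{ij}=\int_0^\infty e^{-\epsilon t}P_tf_{ij}\,dt,\qquad U_{ij}=\nabla\psi_{ij},\qquad q_{ij}=\mathbb E[e_{ij}\cdot U_{ij}].$$
Then $q_{ij}=\|f_{ij}\|_2^2-\epsilon\langle f_{ij},\psi_{ij}\rangle$. Using $\langle f,P_tf\rangle=\|P_{t/2}f\|_2^2$, we obtain
$$\sum_{ij}q_{ij}\ge(1-4\epsilon)\mathsf v-4\mathbb ER .\tag{11}$$
The spectral theorem gives $\mathbb E|U_{ij}|^2\le\epsilon^{-2}\mathbb E|\nabla f_{ij}|^2=\epsilon^{-2}$. In particular, $q_{ij}\le1/\epsilon$.

*Step 2: truncate the fields.* Drop the indices. By elliptic regularity $\psi$ is smooth, and differentiating its equation gives
$$LU=\epsilon U+\nabla^2\Phi\,U-e .$$
Let $\Theta(y)=\epsilon^{-6}(\sqrt{1+\epsilon^6|y|^2}-1)$, and set
$$\widetilde U=\nabla\Theta(U)=U/\sqrt{1+\epsilon^6|U|^2}.$$
Then $|\widetilde U|\le\epsilon^{-3}$ and $|U-\widetilde U|\le\epsilon^3|U|^2$. Hence $\tilde q:=\mathbb E[e\cdot\widetilde U]\ge q-\epsilon$.

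We have $0\preceq\nabla^2\Theta\preceq I$, and $\widetilde U$ is $U$ times a scalar in $(0,1]$. The chain rule and the lower bound in (H1) therefore give
$$\begin{aligned}L\Theta(U)&\ge\widetilde U\cdot LU+|\nabla\widetilde U|^2\\&\ge|\nabla\widetilde U|^2+(1-\epsilon)\widetilde U^{\mathrm T}D\widetilde U-\epsilon^{-3}\mathcal E|U|-e\cdot\widetilde U .\end{aligned}$$
Integrate against the cutoff $\chi_a(b)=\chi(2-|b|/a)$. As $a\to\infty$, the left side $\mathbb E[\Theta(U)L\chi_a]$ tends to zero, because $0\le\Theta(U)\le\epsilon^{-3}|U|$ and $\|L\chi_a\|_2\to0$. Fatou's lemma yields
$$\mathbb E\big[|\nabla\widetilde U|^2+(1-\epsilon)\widetilde U^{\mathrm T}D\widetilde U\big]\le\tilde q+\epsilon^{-4}\|\mathcal E\|_2 .\tag{12}$$

*Step 3: assemble the blocks.* Fix $j<r$ and put $f=\sum_if_{ij}$. For a smooth, compactly supported vector field $Z$, let $\nabla^*Z=\nabla\Phi\cdot Z-\operatorname{div}Z$. Integration by parts gives
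$$\mathbb E[f\,\nabla^*Z]=\mathbb E[\nabla f\cdot Z],\qquad\mathbb E(\nabla^*Z)^2=\mathbb E\big[\operatorname{tr}\big((\nabla Z)^2\big)+Z^{\mathrm T}\nabla^2\Phi\,Z\big].$$
Expanding $\mathbb E(f-\nabla^*Z)^2\ge0$ and using the upper bound in (H1), we get
$$\mathbb Ef^2\ge2\mathbb E[\nabla f\cdot Z]-\mathbb E\big[|\nabla Z|^2+(1+\epsilon)Z^{\mathrm T}DZ+\mathcal E|Z|^2\big].\tag{13}$$
Multiplying by $\chi_a$ and letting $a\to\infty$ extends (13) to every bounded smooth field for which the last expectation is finite.

Let the $i$-th block of $Z$ be the $i$-th block of $\widetilde U_{ij}$. Then $\mathbb E[\nabla f\cdot Z]=\sum_i\tilde q_{ij}$ and $|Z|^2\le N\epsilon^{-6}$. Moreover,
$$|\nabla Z|^2\le\sum_i|\nabla\widetilde U_{ij}|^2,\qquad Z^{\mathrm T}DZ\le\sum_i\widetilde U_{ij}^{\mathrm T}D\widetilde U_{ij}.$$
The second inequality holds because $D$ is block diagonal and positive semidefinite. Now (12) and (13) give
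$$\operatorname{Var}\Big(\sum_ib_{ij}\Big)\ge\frac{1-3\epsilon}{1-\epsilon}\sum_i\tilde q_{ij}-2N\epsilon^{-6}\|\mathcal E\|_2 .$$

Finally, (11), $q_{ir}\le1/\epsilon$ and $\tilde q_{ij}\ge q_{ij}-\epsilon$ imply
$$\sum_{j<r}\sum_i\tilde q_{ij}\ge(1-4\epsilon)\mathsf v-4\mathbb ER-N/\epsilon-\epsilon n .$$
Since $1-3\epsilon\le\frac{1-3\epsilon}{1-\epsilon}\le1$, summing over $j<r$ proves Prop. 3. ∎

## E Proof of the Upper Bound

By the Holley–Stroock principle, $\pi$ has Poincaré gap $m\ge e^{-2}$. After $j$ exact proximal iterations, the $\chi^2$ divergence is at most $(1+m\eta)^{-2j}$ times its initial value (Chen et al., 2022, Thm. 4). From $\nu\le2\pi$, therefore, $O(1/\eta)$ iterations reach total variation $1/20$.

It remains to implement the RGO. We have $q_y\propto e^{-U}g_y$, where $g_y=\mathcal N\big(\frac y{1+\eta},\frac\eta{1+\eta}I\big)$. Under $g_y$, the function $F-\mathbb EF$ is sub-Gaussian with variance proxy $d^2\eta=\ell^{-2}$. The set $\Omega=\{|F-\mathbb EF|\le1\}$ thus satisfies $g_y(\Omega^c)\le2e^{-\ell^2/2}$. By Cauchy–Schwarz, $q_y(\Omega^c)\le Ce^{-\ell^2/4}$.

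Draw a reference point $Z_0\sim g_y$. Then draw up to $\lceil\ell^2\rceil$ proposals $Z\sim g_y$, accepting each with probability $\min\{1,e^{U(Z_0)-U(Z)-4}\}$. Return the first accepted proposal, or $Z_0$ if none is accepted.

Conditionally on all draws lying in $\Omega$, the exponential lies in $[e^{-8},1]$. An accepted proposal then has law $q_y(\cdot\mid\Omega)$, and one is found except with probability $e^{-c\ell^2}$. Each call therefore uses $O(\ell^2)$ values and has total variation error $e^{-c\ell^2}$, uniformly in $y$.

Over $O(d^2\ell^2)$ iterations these errors sum to $o(1)$, and the total cost is $O(d^2\ell^4)$. This proves Thm. 2. ∎
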